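# Robustness to Adversarial Collisions in Multi-Player Bandits Needs Exactly Inverse-Ackermann Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player bandits with adversarial collisions, cooperating defenders share $K$ arms with attackers and seek regret $\tilde O(C)$, where $C$ counts the collisions caused by attackers. When a defender cannot tell who collided with her, Mahesh, Rangi, Xu and Tran-Thanh achieve this by giving each defender the team size and a unique rank. They ask whether this prior knowledge can be removed. We determine exactly how far it can be reduced.

Suppose that each defender receives a label before the game. We show that robustness is possible if and only if the labelled teams satisfy a nesting condition. When it holds, regret $O(C+\log T)$ is attainable without knowing any gap. When it fails, every algorithm with logarithmic regret can be driven to linear regret by logarithmically many collisions. We then prove that $d$ labels can protect teams of all sizes against $M$ attackers if and only if
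$$\min\{K,M+1\}\le \operatorname{Ack}(d,1)-2,$$
where $\operatorname{Ack}$ is Ackermann's function. Thus, when arms are plentiful, one bit per defender withstands exactly $2$ attackers and two bits withstand exactly $65{,}530$. No fixed number of bits withstands every number of attackers.

## 1 Introduction

Multi-player multi-armed bandits (MP-MAB) model radios that share channels without a coordinator. Each player repeatedly selects an arm, and players who select the same arm collide and earn nothing. Since the channels are open to anyone, some collisions may come from attackers.

Mahesh et al. (2022) proposed measuring the regret of the cooperating players, called defenders, against the number $C$ of rounds in which an attacker collides with one of them. Their harder feedback model is *non-distinguishable collision sensing*, in which a defender notices a collision but does not learn who caused it. For this model they gave the algorithm RESYNC, with regret $O(CN^2+CK\log(K^2T)/\Delta^2)$. It needs the gap $\Delta$. It also needs their Assumption 1, that every defender knows the number $N$ of defenders and a distinct rank in $[N]$. They left the removal of both requirements open.

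We ask what the defenders must know in advance. Prior knowledge is represented by a *label* given to each defender, which might be a rank, an identifier, an estimate of $N$, or a symbol with no meaning of its own. We characterize the labellings that permit robustness and find the exact number of labels required. Table 1 gives some consequences.

| Prior knowledge of each defender | Number of labels | Attackers that can be withstood |
|---|---|---|
| $N$ and a rank (Mahesh et al., 2022) | $K(K+1)/2$ | any number |
| $N$ only, or a rank only | $K$ | any number |
| Nothing | $1$ | $0$ |
| An arbitrary distinct identifier | $\ge K$ | $0$ |
| Whether she is the unique leader | $2$ | $0$ |
| $N \bmod d$ | $d$ | $d-1$ |
| Best possible labelling | $2$ | $2$ |
| Best possible labelling | $3$ | $10$ |
| Best possible labelling | $4$ | $65{,}530$ |
| Best possible labelling | $d$ | $\operatorname{Ack}(d,1)-3$ |

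**Table 1.** Summary of contributions. The team size may be any number in $[K]$, and $K$ is sufficiently large. Every threshold is exact.

### 1.1 Related work

Sawant et al. (2018) consider jammers with prescribed behaviour, and Boursier and Perchet (2020) consider selfish players. The closest work is Mahesh et al. (2022), whose model we use. Magesh and Veeravalli (2025) later obtained regret $O(\log^{1+\delta}T+W)$ for heterogeneous rewards and $W$ attacked rounds. They assume unique identifiers and one-bit messages that attackers cannot affect. None of these works gives a lower bound on prior knowledge.

Our attackers pose as defenders. Mahesh et al. use this attack against two particular algorithms. It is also the idea behind simulation arguments in distributed computing (Fischer et al., 1986) and the Sybil attack (Douceur, 2002).

Our algorithm uses musical chairs (Rosenski et al., 2016) and communication by collisions (Boursier and Perchet, 2019). It also uses codes that detect one-sided errors (Berger, 1961), as Shi and Shen (2021) did for MP-MAB. From RESYNC we take the idea of recalling exploiting defenders by collisions, which attackers cannot erase.

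Measuring prior knowledge by label length is standard in distributed computing. For example, Gorain and Pelc (2017) find the order of the label length needed to count a radio network without attackers. Czerner and Esparza (2021) derive an inverse-Ackermann lower bound for population protocols from Dickson's lemma.

The closest combinatorial result is due to Moreno Socías (1991, 1992); see also León Sánchez and Ovchinnikov (2016). Using Macaulay's theorem, he showed that the longest sequence of pairwise incomparable vectors in $\mathbb N^d$ with coordinate sums $s,s+1,\dots$ has $\operatorname{Ack}(d,s-1)-s$ terms. We build on his extremal sequence and his method. His bound does not apply to our problem, because robustness allows certain comparable vectors.

### 1.2 Contributions

- We introduce a condition on labellings, called *$M$-nestedness*. If it fails, any algorithm with regret $f$ in the absence of attackers suffers linear regret under an attack of cost $O(f+1)$ (Theorem 1). In particular, Assumption 1 cannot simply be dropped.
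- If the condition holds, our algorithm ROLLCALL has regret $O(C+\log T)$ without knowing any gap (Theorem 2). The coefficient of $C$ is independent of the horizon and the gaps.
- For team sizes between $s$ and $u$, we construct a suitable labelling with $d$ labels whenever $\min\{u,s+M\}\le\operatorname{Ack}(d,s)-2$ (Theorem 3).
- We prove that this inequality is necessary, even when the labels are random and hidden from the attackers (Theorem 4).

All proofs are in Appendix A.

## 2 Preliminaries

There are $K\ge2$ arms. Arm $k$ has i.i.d. rewards in $[0,1]$ with mean $\mu_k$, and the ordered means are $\mu_{(1)}>\dots>\mu_{(K)}$. Put $\Delta_n=\mu_{(n)}-\mu_{(n+1)}$ for $n<K$, and $\Delta_K=1$. Let $\Delta_{\min}=\min_n\Delta_n$. There are $N\le K$ defenders and at most $M$ attackers, and we write $\Delta=\Delta_N$.

In round $t\le T$, defender $j$ pulls an arm $\pi^j(t)$, and each attacker pulls one arm or stays quiet. Let $\eta_k(t)$ indicate that at least two players pull arm $k$. A player who pulls $k$ observes $\eta_k(t)$, and she receives and observes the reward if $\eta_k(t)=0$. The regret is
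$$R_T=\sum_{t=1}^T\Big(\sum_{k=1}^N\mu_{(k)}-\sum_{j=1}^N\mu_{\pi^j(t)}\big(1-\eta_{\pi^j(t)}(t)\big)\Big).$$
Every round contributes a nonnegative amount. The *attack cost* $C$ is the number of rounds in which some attacker and some defender pull the same arm. The defenders do not know $C$.

In our upper bound, the attackers may coordinate and may know the means, the labels and the entire past. They do not see the defenders' coins or the rewards of the current round. In our lower bounds, each attacker needs only her own feedback.

**Labels.** A *team* is a nonempty set of at most $K$ players, each with a label in $[d]$. Its *profile* is the vector $x\in\mathbb N^d$ in which $x(i)$ counts the members with label $i$. Here $\mathbb N$ includes $0$. We write $|x|=\sum_i x(i)$ for the *size* of $x$, $e_i$ for the unit vectors, and $\le$ for the coordinatewise order.

Prior knowledge is a family $\mathcal F$ of profiles. A team is *admissible* if its profile lies in $\mathcal F$, and the defenders are promised to form an admissible team. For example:

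- no knowledge is $\{ne_1:n\in[K]\}$;
- knowledge of $N$ is $\{ne_n:n\in[K]\}$;
- knowledge of ranks is $\{e_1+\dots+e_n:n\in[K]\}$.

An *algorithm* specifies one policy for each label and may depend on $K,T,M$ and $\mathcal F$. A defender sees only her label, the round number, her own feedback and her independent private coins.

**Definition 1.** An algorithm is *robust against $M$ attackers* if for every bandit instance there is a function $g(T)=o(\sqrt T)$ such that
$$\mathbb E R_T\le g(T)\,(1+\mathbb E C)$$
for every admissible team and every attack by at most $M$ attackers.

This is a weak requirement, which any $\tilde O(1+C)$ guarantee meets. In asymptotic statements, $K$, $d$ and the instance are fixed while $T$ grows.

**Definition 2.** For an admissible team $B$, let
$$\mathcal D(B)=\{A\subseteq B:\ A\text{ is admissible and }|B\setminus A|\le M\}.$$
The family $\mathcal F$ is *$M$-nested* if $\mathcal D(B)$ is totally ordered by inclusion for every admissible $B$.

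The members of $\mathcal D(B)$ are the teams that $M$ impostors can make look like $B$. Different subsets of $B$ count as different teams even when they have the same profile.

## 3 Limits of Non-Nested Prior Knowledge

The first result applies to every algorithm, including those that know the means.

**Theorem 1.** *Suppose that $\mathcal F$ is not $M$-nested. Fix an instance, a horizon $T$, and an algorithm whose expected regret without attackers is at most $f$ for every admissible team. There is an attack by at most $M$ attackers such that:*

1. *$C\le K(2f/\Delta_{\min}+1)$ always, whichever team the attackers face;*
2. *some admissible team suffers $\mathbb E R_T\ge\Delta_{\min}T/4$.*

Take incomparable teams $A_1,A_2\in\mathcal D(B)$. A run of $B$ without attackers is also a run of $A_1$ with impostors, and a run of $A_2$ with impostors. The two teams cannot both hold their optimal arms. The impostors pay little, because a run with small regret has few collisions.

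## 4 The ROLLCALL Algorithm

Assume now that $\mathcal F$ is $M$-nested. The defenders may never learn $N$, and they may disagree about who is present. We show that they can nevertheless divide the best $N$ arms among themselves.

For an admissible team $B$, let $p(B)$ be the largest member of $\mathcal D(B)\setminus\{B\}$, or $\emptyset$ if there is none. The *lineage* of $B$ is the chain
$$B\supsetneq p(B)\supsetneq p(p(B))\supsetneq\dots\supsetneq\emptyset .$$
The algorithm assigns the best arms to the smallest nonempty team in the lineage, the next best to the additional members of the next team, and so on. Impostors are thereby placed after all true defenders.

### 4.1 Description of ROLLCALL

Let $\lambda=\lfloor\log_2d\rfloor+1$ and $J=\lceil K\log(K^2T)\rceil$. The *codeword* of a label is its $\lambda$-digit binary expansion followed by the complement of that expansion. Every codeword has exactly $\lambda$ ones.

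A defender successively becomes *seated*, becomes *ready*, accepts a *roster*, and *settles* on a target arm. None of these steps is ever undone. Time is divided into epochs of $L=(4+5\lambda)K$ rounds, each with six phases. Unseated defenders pull arm $1$ throughout the last three phases.

**Alarm** ($K$ rounds). An unsettled defender pulls arms $1,\dots,K$ in order. A settled defender pulls her target. If she senses no collision, she stays there for the rest of the epoch. All other defenders attend the five phases below.

**Seating** ($K$ rounds). A seated defender pulls her seat. An unseated defender pulls a uniformly random arm, which becomes her seat if there is no collision.

**Check** ($K$ rounds). An unseated defender pulls arms $1,\dots,K$ in order. A seated defender pulls her seat, and becomes ready if she senses no collision during the phase.

**Inspection** ($K$ rounds). In the $k$-th round, the defender seated at $k$, if ready, *inspects* a uniformly random arm by pulling it. She crosses that arm out if it is not her seat and there is no collision. At all other times in this phase, seated defenders pull their seats.

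**Roll call** ($4\lambda K$ rounds). For each $\sigma\in[K]$ in turn, pair the arms $k<k'$ with $k+k'\equiv\sigma\pmod K$. These pairs are disjoint, and a defender whose seat is unpaired stays on it. Within each pair, the defender at $k$, if any, sends her codeword to $k'$ in $2\lambda$ rounds. Then the roles are exchanged. A sender pulls the other arm to send a $1$ and her own seat to send a $0$. A receiver pulls her seat and reads each collision as a $1$. In this way every seated defender reads one word from every other arm.

**Sequential hopping** ($\lambda K$ rounds). In round $t$, the defender seated at $k$ pulls arm $k+t\pmod K$ and records the reward if there is no collision.

At the end of an epoch, a defender who is ready but unsettled applies two rules.

**Accepting a roster.** Suppose that she has no roster and has made at least $J$ inspections. She checks that every nonzero word read in this epoch is a codeword and comes from an arm she has not crossed out. If so, she lists the resulting (arm, label) pairs together with her own seat and label. If this list is an admissible team, she accepts it as her roster.

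**Settling.** Suppose that she has $o_k$ recorded rewards from arm $k$, with mean $\hat\mu_k$. Let $\rho_k=\sqrt{\log(2K^2T^2)/(2o_k)}$, which is infinite if $o_k=0$. A set $O$ of arms is *certified* if
$$\hat\mu_k-\rho_k>\hat\mu_{k'}+\rho_{k'}\qquad\text{for all }k\in O,\ k'\notin O .$$
In particular, $\emptyset$ and $[K]$ are always certified.

If she has a roster, let $Q$ be the smallest team in its lineage that contains her. Put $a=|p(Q)|$ and $b=|Q|$, and suppose that her seat is the $q$-th smallest in $Q\setminus p(Q)$. If there are certified sets $O_a,O_b$ of sizes $a,b$, she settles on the arm with the $q$-th smallest index in $O_b\setminus O_a$.

### 4.2 Analysis of the ROLLCALL Algorithm

Let $A$ be the team of defenders, and let $\Delta_*$ be the minimum of $\Delta_{|Q|}$ over the nonempty teams $Q$ in its lineage. Always $\Delta_*\ge\Delta_{\min}$. If $\mathcal D(A)=\{A\}$, as when $N$ is known, then $\Delta_*=\Delta$.

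**Theorem 2.** *If $\mathcal F$ is $M$-nested, then against any $M$ attackers ROLLCALL satisfies*
$$\mathbb E R_T=O\Big(\lambda NK\,\mathbb E C+\lambda NK^2\log(KT)+\frac{NK\log(KT)}{\Delta_*^2}\Big),$$
*with an absolute implied constant.*

The common factor $N$ arises because we charge $N$ for each lost round, whereas the analysis of RESYNC charges $1$.

The proof first shows that the targets are correct. Once all defenders are seated, we identify $A$ with its set of (seat, label) pairs.

**Lemma 1.** *If $A\in\mathcal D(B)$, then $A$ belongs to the lineage of $B$.*

**Lemma 2.** *Seats are distinct, and a defender becomes ready only after all defenders are seated. An unsettled defender never crosses out a seat. With probability at least $1-1/T$, every accepted roster $B$ satisfies $A\in\mathcal D(B)$.*

**Lemma 3.** *Let $o^*=\lfloor8\log(2K^2T^2)/\Delta_*^2\rfloor+1$. With probability at least $1-1/T$, the following statements hold for all defenders at all times. Every certified set of size $n$ consists of the best $n$ arms. If $o_k\ge o^*$ for all $k$ and $\Delta_n\ge\Delta_*$, then the set of the best $n$ arms is certified.*

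It remains to count the epochs with positive regret. Call an epoch *full* if some defender is unsettled at its start, and *clean* if none of its rounds counts towards $C$. Let $S$ be the number of epochs that start with an unseated defender.

**Lemma 4.** $\mathbb E S\le N+1+\mathbb E C$.

**Lemma 5.** *On the events of Lemmas 2 and 3, at most $H=\max\{J,\lceil o^*/\lambda\rceil\}$ epochs after the first $S$ are both clean and full. Moreover, a clean epoch that is not full has zero regret.*

Theorems 1 and 2 give the characterization.

**Corollary 1.** *There is an algorithm for $\mathcal F$ that is robust against $M$ attackers if and only if $\mathcal F$ is $M$-nested.*

## 5 The Optimal Labelling

Suppose that the team size is known to lie in $[s,u]$, where $1\le s\le u\le K$. A dealer who knows $N$ gives each defender one of $d$ labels. By Corollary 1, it suffices for the dealer to have an $M$-nested family with one profile of each size in $[s,u]$.

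Ackermann's function is defined by
$$\operatorname{Ack}(0,s)=s+1,\qquad \operatorname{Ack}(d,0)=\operatorname{Ack}(d-1,1),$$
$$\operatorname{Ack}(d,s+1)=\operatorname{Ack}(d-1,\operatorname{Ack}(d,s)).$$
Thus $\operatorname{Ack}(1,s)=s+2$, $\operatorname{Ack}(2,s)=2s+3$, $\operatorname{Ack}(3,s)=2^{s+3}-3$ and $\operatorname{Ack}(4,1)=65{,}533$.

**Theorem 3.** *If $\min\{u,s+M\}\le\operatorname{Ack}(d,s)-2$, there is an $M$-nested family in $\mathbb N^d$ with one profile of each size in $[s,u]$. With one additional label, the family can be chosen so that $\Delta_*=\Delta$ for every admissible team.*

For example, two labels withstand any number of attackers when $s\le N\le2s+1$. Three labels do so when $s\le N\le2^{s+3}-5$.

The construction starts from the sequence of Moreno Socías. Let $y_{s+1}=(s+1)e_1$. Given $y_n=y$, stop if $y$ is a multiple of $e_d$. Otherwise, let $i$ be the largest index below $d$ with $y(i)>0$, and put
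$$y_{n+1}=\big(y(1),\dots,y(i-1),\ y(i)-1,\ y(d)+2,\ 0,\dots,0\big).\tag{1}$$
Then $|y_n|=n$. Write $v\succ w$ if $v$ is larger than $w$ at the first coordinate where they differ. By (1), $y_n\succ y_{n+1}$.

**Lemma 6** (Moreno Socías). *The sequence ends at $y_E=Ee_d$, where $E=\operatorname{Ack}(d,s)-1$.*

For $s\le n<E$, obtain $x_n$ from $y_{n+1}$ by subtracting $1$ from its last nonzero coordinate. For $d=3$ and $s=1$ this gives
$$\begin{gathered}(1,0,0),\ (1,1,0),\ (1,1,1),\ (1,0,3),\ (0,5,0),\ (0,5,1),\\ (0,4,3),\ (0,3,5),\ (0,2,7),\ (0,1,9),\ (0,0,11).\end{gathered}$$

**Lemma 7.** *If $m<n$ and $x_m\le x_n$, there is an $i\ge1$ such that $x_m$ agrees with $x_n$ on the first $i$ coordinates and vanishes on the others.*

Every admissible sub-team therefore consists of all members whose labels are at most some $i$, and such sub-teams are nested. When $s+M<E$, the sequence can be repeated periodically to cover arbitrarily large teams.

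## 6 Lower Bounds

We now allow the dealer to draw the labels from any distribution depending on $N$ and $T$, and to hide the outcome from the attackers. In Definition 1, the expectations then include this draw, and the bound is required for every $N\in[s,u]$.

**Theorem 4.** *If $\min\{u,s+M\}\ge\operatorname{Ack}(d,s)-1$, then no dealer with $d$ labels, deterministic or randomized, admits an algorithm that is robust against $M$ attackers.*

Suppose that $x$ is admissible and $x(i)>0$. A team with profile at least $x+e_i$ has two different sub-teams with profile $x$. Hence using $x$ forbids every profile $z\ge x+e_i$ of size at most $|x|+M$. We count how quickly the forbidden profiles accumulate.

*Level $n$* is the set of vectors of size $n$. A *segment* consists of some number of the $\succ$-largest vectors of one level. For a subset $V$ of a level, let $V^*$ be the segment of that level with $|V^*|=|V|$. The *shadow* of $V$ is $\partial V=\{v+e_i:v\in V,\ i\in[d]\}$. We use the following classical result, which holds in every dimension.

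**Macaulay's theorem** (Macaulay, 1927; see Herzog and Hibi, 2011, Section 6.3). *For every subset $V$ of a level, $\partial(V^*)$ is a segment and $|\partial(V^*)|\le|\partial V|$.*

A new profile need not forbid anything new. For example, if $(2,0)$ and $(0,2)$ are forbidden, then using $(1,1)$ forbids only vectors that were forbidden already. The next lemma shows that the count nevertheless always exceeds Macaulay's minimum.

**Lemma 8.** *Let $V$ be a subset of level $n\ge1$, and let $x\notin V$ have size $n$. Suppose that a subset $W$ of level $n+1$ contains $\partial V$ and every $x+e_i$ with $x(i)>0$. Then $|W|>|\partial(V^*)|$.*

Exceeding the minimum by exactly one at each level traces out the sequence (1). It follows that all of level $\operatorname{Ack}(d,s)-1$ is forbidden.

## 7 Discussion

Either half of Assumption 1 of Mahesh et al. can be dropped, but some prior knowledge is necessary. For team sizes in $[s,u]$, robustness with $d$ labels is possible exactly when $\min\{u,s+M\}\le\operatorname{Ack}(d,s)-2$. This also sharpens the comparison between the two feedback models. With distinguishable sensing, Mahesh et al. need no labels. With non-distinguishable sensing and no labels, one attacker already rules out robustness.

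The Ackermann growth depends on giving different labels to members of the same team. If all members get the same label, nestedness requires any two sizes that differ by at most $M$ to get different labels. Then $\min\{u-s+1,M+1\}$ labels are needed.

We have not optimized the factors of $N$ and $K$ in Theorem 2. We also do not know whether $\Delta_*$ can be replaced by $\Delta$ for every nested family.

## A Proofs

### A.1 Proof of Theorem 1

Choose an admissible team $B$ and incomparable $A_1,A_2\in\mathcal D(B)$ with $|A_1|\le|A_2|$. Both are proper subsets of $B$, so both have fewer than $K$ members. Put $z=2f/\Delta_{\min}$.

For $i\in\{1,2\}$, attack $i$ uses one attacker for each member of $B\setminus A_i$. She runs the policy for that member's label, and stays quiet forever once she has sensed more than $z$ collisions. Each attacker takes part in at most $z+1$ collisions. This proves the first claim for both attacks.

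Couple three runs by using the same rewards and the same coins for each member of $B$. In run $0$, the team $B$ plays without attackers. In run $i\in\{1,2\}$, the team $A_i$ faces attack $i$.

Let $Z$ count the rounds of run $0$ that contain a collision. In such a round at least two defenders earn nothing, so the regret is at least $\mu_{(|B|-1)}\ge\mu_{(K-1)}\ge\Delta_{\min}$. Hence $\mathbb EZ\le f/\Delta_{\min}$, and Markov's inequality gives $\mathbb P(Z\le z)\ge1/2$. Feedback does not reveal who caused a collision. So, on the event $Z\le z$, induction on the round shows that no attacker becomes quiet and that the three runs have identical pulls.

Fix a round on this event. Say that $A_i$ *succeeds* if its members occupy the best $|A_i|$ arms without collisions. If $A_i$ does not succeed, the regret of run $i$ in this round is at least $\Delta_{|A_i|}\ge\Delta_{\min}$.

If both teams succeeded, a member of $A_1\setminus A_2$ would be alone on one of the best $|A_1|$ arms. That arm is also among the best $|A_2|$, so it would hold a member of $A_2$, a contradiction.

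The regrets of runs $1$ and $2$ therefore sum to at least $\Delta_{\min}T$ with probability at least $1/2$. Since regret is nonnegative, one of them has expectation at least $\Delta_{\min}T/4$. ∎

### A.2 Analysis of ROLLCALL

In a full epoch, some defender pulls every arm during the alarm. Every settled defender then senses a collision, whatever the attackers do. Consequently, **all defenders attend all phases of a full epoch**. We use this fact throughout.

**Proof of Lemma 1.** We use induction on $|B\setminus A|$. The case $A=B$ is trivial. Otherwise $A\subseteq p(B)$, because $\mathcal D(B)$ is a chain. Also $|p(B)\setminus A|<|B\setminus A|\le M$, so $A\in\mathcal D(p(B))$. By induction, $A$ lies in the lineage of $p(B)$, and hence in that of $B$. ∎

**Proof of Lemma 2.** A seat is acquired in a full epoch, by a collision-free pull made while all seated defenders pull their seats. Hence seats are distinct.

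During the check phase, an unseated defender collides with every seated one. Hence nobody becomes ready until all are seated.

When an unsettled defender inspects, the epoch is full and all other defenders are on their seats. She therefore never crosses out a seat.

Now fix a defender. Once she is ready, call an arm a *ghost* if it is nobody's seat and she has not crossed it out. Let $G_i$ be the number of ghosts after her $i$-th inspection, with $G_0$ the number when she becomes ready. Put $Y_i=\max\{G_i-M,0\}$, and put $Y_i=0$ if that moment is never reached.

Consider her $(i+1)$-th inspection, where $i<J$. She is still unsettled, so no other defender pulls a ghost. Condition on the past and on the attackers' current pulls. At least $Y_i$ ghosts are free of attackers, and she crosses out one of them with probability at least $Y_i/K$. Therefore $\mathbb EY_{i+1}\le(1-1/K)\mathbb EY_i$, and
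$$\mathbb P(Y_J\ge1)\le Ke^{-J/K}\le\frac1{KT}.$$
The number of ghosts never increases. By a union bound, with probability at least $1-1/T$, every defender who has made at least $J$ inspections has at most $M$ ghosts.

On this event, suppose that a defender accepts a roster $B$. Attackers cannot erase collisions, so the word she read from another defender's seat has a $1$ wherever that defender's codeword does. This word is nonzero, so the acceptance rule requires it to be a codeword. All codewords have the same number of ones, so it is the correct one. Hence $A\subseteq B$.

Every entry of $B\setminus A$ is at a ghost arm, so $|B\setminus A|\le M$. Thus $A\in\mathcal D(B)$. ∎

**Proof of Lemma 3.** Whether a reward is recorded depends only on the past and the current pulls, which are independent of that reward. The successive rewards recorded by a defender from one arm can therefore be viewed as an initial part of an i.i.d. sequence.

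For a fixed defender, arm and sample count, Hoeffding's inequality bounds the probability of $|\hat\mu_k-\mu_k|>\rho_k$ by $1/(K^2T^2)$. There are at most $K^2T$ such triples. So, with probability at least $1-1/T$, we always have $|\hat\mu_k-\mu_k|\le\rho_k$.

On this event, every arm in a certified set has a larger mean than every arm outside it. If all $o_k\ge o^*$, then all $\rho_k<\Delta_*/4$. For $k$ among the best $n$ arms and $k'$ outside them, $\Delta_n\ge\Delta_*$ then gives
$$(\hat\mu_k-\rho_k)-(\hat\mu_{k'}+\rho_{k'})\ge\Delta_n-2\rho_k-2\rho_{k'}>0.\qquad∎$$

**Proof of Lemma 4.** Let $U$ count the seating rounds that start with an unseated defender. Then $U\ge K(S-1)$.

In each such round, consider the first unseated defender in some fixed order. The other defenders occupy at most $K-1$ arms. So, with conditional probability at least $1/K$, she picks an arm that no other defender pulls. When this happens, either she becomes seated or the round counts towards $C$. It therefore happens at most $N+C$ times, which gives $\mathbb EU/K\le N+\mathbb EC$. ∎

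**Proof of Lemma 5.** By Lemmas 1 and 2, the lineage of every accepted roster passes through $A$, and from there it coincides with the lineage of $A$. Each defender thus computes the same $Q,a,b,q$ as she would from the true roster.

Consider a clean full epoch after the first $S$. All defenders have distinct seats, so the check phase has no collision and all are ready after it. Each makes one inspection.

During the roll call, the only other defender who can pull a receiver's seat is her current partner. Every defender therefore reads exactly the true roster $A$. This roster is admissible, and no unsettled defender has crossed out any of its seats. During sequential hopping, each defender records $\lambda$ rewards from every arm.

At the end of the $H$-th such epoch, any defender who is still unsettled has made at least $J$ inspections. She accepts $A$ if she has no roster yet. She also has at least $o^*$ samples of each arm, so by Lemma 3 she has certified sets of sizes $a$ and $b$, and she settles. No later epoch is full.

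Finally, for each nonempty $Q$ in the lineage of $A$, the members of $Q\setminus p(Q)$ settle on distinct arms among those ranked $|p(Q)|+1,\dots,|Q|$. Once all are settled, their targets are exactly the best $N$ arms. In a clean epoch that is not full, nobody senses a collision during the alarm. Everyone stays on her target, and the regret is zero. ∎

**Proof of Theorem 2.** At most $C$ epochs are not clean, and each epoch has regret at most $NL$. On the events of Lemmas 2 and 3, Lemma 5 gives $R_T\le NL(S+C+H)$. These events fail with probability at most $2/T$, and $R_T\le NT$ always. By Lemma 4,
$$\mathbb ER_T\le NL\,(2\,\mathbb EC+N+1+H)+2N .$$
Substituting $L\le9\lambda K$ and $H\le J+o^*/\lambda+1$ gives the stated bound. ∎

**Proof of Corollary 1.** Theorem 2 gives sufficiency. Suppose that $\mathcal F$ is not $M$-nested and that an algorithm satisfies $\mathbb ER_T\le g(T)(1+\mathbb EC)$. Theorem 1 with $f=g(T)$ yields
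$$\frac{\Delta_{\min}T}{4}\le g(T)\Big(1+K+\frac{2Kg(T)}{\Delta_{\min}}\Big).$$
Hence $g(T)=\Omega(\sqrt T)$. ∎

### A.3 Proof of Theorem 3

**Proof of Lemma 6.** We include the argument for completeness. We use induction on $d$, for all $s$ simultaneously. For $d=1$, the sequence stops immediately, at size $s+1=\operatorname{Ack}(1,s)-1$.

Let $d\ge2$, and call the last $d-1$ coordinates the *tail*. The second term of the sequence is $(s,2,0,\dots,0)$. Until the tail is concentrated on its last coordinate, rule (1) fixes the first coordinate and acts on the tail as the rule in dimension $d-1$. By induction, the tail runs from $(2,0,\dots,0)$ to a final size of $\operatorname{Ack}(d-1,1)-1=\operatorname{Ack}(d,0)-1$.

Suppose that the tail finishes at size $\operatorname{Ack}(d,k)-1$ while the first coordinate is $s-k>0$. The next step lowers the first coordinate by one and resets the tail to $(\operatorname{Ack}(d,k)+1,0,\dots,0)$. By induction, the tail next finishes at size
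$$\operatorname{Ack}(d-1,\operatorname{Ack}(d,k))-1=\operatorname{Ack}(d,k+1)-1 .$$
At $k=s$ the first coordinate is zero, and the sequence stops. ∎

**Proof of Lemma 7.** Put $y=y_{m+1}$ and $y'=y_{n+1}$, and let $i$ be the last nonzero coordinate of $y$. Then
$$y-e_i=x_m\le x_n\le y'\qquad\text{and}\qquad y\succ y'.$$
At the first coordinate $k$ where $y$ and $y'$ differ, we have $y'(k)<y(k)$. Since $y'\ge y-e_i$, this forces $k=i$ and $y'(i)=y(i)-1$.

So $x_m$ and $y'$ agree on the first $i$ coordinates. The vector $x_n$ lies between them and agrees there too. The remaining coordinates of $x_m$ vanish by the choice of $i$. ∎

**Proof of Theorem 3.** If $u<E$, use $x_s,\dots,x_u$. By Lemma 7, every admissible subset of an admissible team consists of all its members with labels at most some $i$. These subsets form a chain.

Otherwise $s+M<E$, so $M<P$, where $P=E-s$. Extend the sequence by
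$$x_{n+qP}=x_n+qPe_1\qquad(s\le n<E,\ q\ge0),$$
and use its terms up to size $u$. Two sizes that differ by at most $M$ lie in the same period or in consecutive periods.

Within one period, the conclusion of Lemma 7 still holds, because both vectors are shifted by the same multiple of $e_1$.

For consecutive periods, write the smaller size as $m+qP$ and the larger as $r+(q+1)P$, with $s\le m,r<E$. Their difference is less than $P$, so $r<m$. We claim that the smaller profile is not below the larger one.

We have $x_s(1)=s$. For $s<n<E$, we have $y_{n+1}(1)\le s<|y_{n+1}|$, so $x_n(1)=y_{n+1}(1)$. Thus $x_n(1)$ is nonincreasing on $s\le n<E$, and the tail size $n-x_n(1)$ is strictly increasing. The tail of $x_{m+qP}$ therefore has larger size than the tail of $x_{r+(q+1)P}$, which proves the claim. Hence the family is $M$-nested.

With $d+1$ labels, put $z_s=se_{d+1}$ and $z_n=(y_n,0)$ for $s<n<E$. If $u\ge E$, extend by $z_{n+qP}=z_n+qPe_{d+1}$.

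Within one period, an earlier profile is never below a later one. For the first profile of the period, the last coordinate is too large. For the others, this follows from $y_m\succ y_n$ for $m<n$. In consecutive periods, with $r<m$ as above, the first $d$ coordinates of the earlier profile sum to $m$, while those of the later profile sum to at most $r$.

Thus $\mathcal D(B)=\{B\}$ for every admissible $B$, and $\Delta_*=\Delta$. ∎

### A.4 Proofs of Lower Bounds

We first record a consequence of Macaulay's theorem. Suppose that a segment has $\succ$-smallest element $v$. The order $\succ$ is invariant under translation, so the smallest element of the shadow is $v+e_d$. Since the shadow is a segment,
$$\partial(\text{segment ending at }v)=\text{segment ending at }v+e_d.\tag{2}$$
In particular, a strictly longer segment has a strictly larger shadow. This holds in every dimension.

**Proof of Lemma 8.** We compress $V$ and $W$ along the support of $x$, in the manner of Clements and Lindström (1969).

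Let $I=\{i:x(i)>0\}$. Write each vector as $(v,w)$, with $v\in\mathbb N^I$ and $w\in\mathbb N^{[d]\setminus I}$. Define the slices
$$V_w=\{v:(v,w)\in V\},\qquad W_w=\{v:(v,w)\in W\}.$$
They lie in levels $n-|w|$ and $n+1-|w|$ of $\mathbb N^I$. Shadows and segments of slices are taken in $\mathbb N^I$. The inclusion $\partial V\subseteq W$ says precisely that
$$\partial V_w\subseteq W_w\qquad\text{and}\qquad V_w\subseteq W_{w+e_k}\quad\text{for all }w\text{ and }k\notin I .$$

Let $V'$ and $W'$ be the sets with slices $V_w^*$ and $W_w^*$. Then $|V'|=|V|$ and $|W'|=|W|$.

By Macaulay's theorem, $\partial(V_w^*)$ is a segment with at most $|\partial V_w|\le|W_w|$ elements, so it is contained in $W_w^*$. Comparing cardinalities also gives $V_w^*\subseteq W_{w+e_k}^*$. Hence $\partial V'\subseteq W'$.

This inclusion is strict in the slice $w=0$. That slice of $\partial V'$ is $\partial(V_0^*)$. Regard $x$ as a vector of $\mathbb N^I$. By hypothesis, $x\notin V_0$ and $W_0\supseteq\partial(V_0\cup\{x\})$. Macaulay's theorem and (2) give
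$$|W_0|\ge\big|\partial\big((V_0\cup\{x\})^*\big)\big|>|\partial(V_0^*)| .$$
Finally, Macaulay's theorem in $\mathbb N^d$ yields
$$|W|=|W'|>|\partial V'|\ge|\partial(V^*)| .\qquad∎$$

**Proof of Theorem 4.** Let $E=\operatorname{Ack}(d,s)-1$, so that $s<E\le\min\{u,s+M\}$.

*Step 1: no $M$-nested family has profiles of all sizes $s,\dots,E$.* Suppose that such a family contains $x_s,\dots,x_E$, with $|x_n|=n$. Here these are arbitrary profiles. For $s\le n\le E$, define
$$V_n=\{z:\ |z|=n,\ \ z\ge x_m+e_i\text{ for some }s\le m<n\text{ and some }i\text{ with }x_m(i)>0\}.$$

We claim that $x_n\notin V_n$. Otherwise, a team $B$ with profile $x_n$ has a sub-team with profile $x_m$ that includes one member with label $i$ and omits another. Exchanging these two members gives a second sub-team with the same profile. The two sub-teams are incomparable. Both lie in $\mathcal D(B)$, since $n-m\le E-s\le M$. This contradicts nestedness.

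For $s\le n<E$, the set $V_{n+1}$ contains $\partial V_n$ and every $x_n+e_i$ with $x_n(i)>0$. Lemma 8 gives
$$|V_{n+1}|>|\partial(V_n^*)| .\tag{3}$$

We show by induction that $y_n\in V_n^*$ for $s<n\le E$. The set $V_{s+1}$ is nonempty, so $V_{s+1}^*$ contains the largest vector of its level, which is $y_{s+1}$.

Suppose that $y_n\in V_n^*$ and $n<E$. The segment $\partial(V_n^*)$ contains $y_n+e_d$. By (3), the segment $V_{n+1}^*$ is strictly longer, so it also contains the next smaller vector of level $n+1$.

That vector is $y_{n+1}$. Indeed, with $i$ as in (1), $y_n+e_d$ is the smallest vector of its level with its first $i$ coordinates. The next one is obtained by lowering coordinate $i$ by one and placing all the remaining mass, $y_n(d)+2$, on coordinate $i+1$. This completes the induction.

By Lemma 6, $V_E^*$ contains $Ee_d$, the smallest vector of level $E$. So $V_E$ is the whole level, contradicting $x_E\notin V_E$.

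*Step 2: the attack.* Suppose that a dealer and an algorithm achieve $\mathbb ER_T\le g(T)(1+\mathbb EC)$ for all $N\in[s,u]$. Fix $T$ and put $\theta=(K+1)^{-d}$. There are at most $1/\theta$ profiles. So, for each $n\in[s,E]$, the dealer draws some profile $x_n$ with probability at least $\theta$ when $N=n$.

Regret is nonnegative. A team with profile $x_n$ therefore has expected regret at most $g(T)/\theta$ without attackers.

By Step 1, the family $\{x_s,\dots,x_E\}$ is not $M$-nested. Apply Theorem 1 to it with $f=g(T)/\theta$. We obtain an attack and a size $n$ such that a team with profile $x_n$ has expected regret at least $\Delta_{\min}T/4$.

Run this attack when $N=n$. Its cost bound holds whichever labels are drawn, so the attackers need not know them. Averaging over the dealer's draw gives
$$\frac{\theta\Delta_{\min}T}{4}\le g(T)\Big(1+K+\frac{2Kg(T)}{\theta\Delta_{\min}}\Big).$$
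Since $\theta$ does not depend on $T$, it follows that $g(T)=\Omega(\sqrt T)$. The algorithm is therefore not robust. ∎
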